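\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{1ex}{1ex}\medskip}

\begin{document}

\title{Optimal prices for the duration of service in an $M/G/k$ queue: externalities, power laws and integer loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers of a first-come-first-served $M/G/k$ queue observe a nonincreasing stochastic marginal utility during service and decide when to leave. For $k=1$ it is known that the social optimum is reached by charging customers for the expected delay that they cause. We prove that for every $k$ an optimal stopping rule exists, and that this price supports it whenever the optimal load is not an integer or the marginal utilities are bounded. The exception cannot be removed: for $k\ge5$ we construct a model in which every optimal rule has load exactly one and none is supported by its externality price. We also show that optimal regulation creates heavy tails. Suppose that utilities are linear with an unbounded slope having moments of all orders, and that the optimal load is a non-integer which leaves $j\ge1$ servers to spare. Then the optimal service time has a finite $p$th moment if and only if $p<1+1/j$. Finally, for $k\ge2$ a rule which is supported by its own externality price may attain an arbitrarily small fraction of the optimal welfare.
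\end{abstract}

\noindent{\bf Keywords:} Multi-server queue. Discretionary service. Externalities. Optimal stopping. Heavy tails.

\bigskip
\noindent{\bf AMS Subject Classification (MSC2020):} 60K25, 90B22, 60G40, 90C15.

\section{Introduction}
The starting point of this work is the last application in Jacobovic and Kella \cite{JK}. Customers of an $M/G/1$ queue decide during service when to leave, and a planner looks for a price of service time which makes their decisions socially optimal. The Pollaczek--Khinchine formula turns this into the minimization of a stochastic convex function under a constraint on the mean, which is the problem solved in \cite{JK}. From that solution Jacobovic \cite{J1} deduced that an optimal price is quadratic and equals the expected externality computed by Haviv and Ritov \cite{HR}. Here we study the same question with $k$ servers. There is then no formula for the mean waiting time, the planner's problem is not convex, and it turns out that the optimal service time need not have a finite variance.

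Pricing a queue by marginal cost is a classical idea, see, \textit{e.g.}, \cite{MW,Naor}. For models with customer-chosen service times see \cite{EKT,FS,Ha}. The scope of the internalization property is the subject of the open-problem note \cite{J2}. We treat prices which depend on the service duration alone, and not the state-dependent prices discussed in \cite{JM}. For single-server externalities as stochastic processes see also \cite{JM}. The effect of spare servers on the moments of the delay, for a given service distribution, was determined in \cite{FK,SV}, and we use the criterion of \cite{FK}. We are not aware of earlier results on the exact optimal price of service duration in the first-come-first-served $M/G/k$ queue.

Section \ref{sec:main} contains the model, bounds on the marginal externality, and the theorem on existence and internalization. Section \ref{sec:power} shows that light-tailed valuations lead to heavy-tailed optimal service times, with a moment index which depends only on the number of spare servers. Section \ref{sec:integer} gives an example in which the optimal load is an integer and the externality price is too low. Section \ref{sec:bad} shows that with two or more servers the internalization of externalities gives no guarantee of efficiency.

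\section{The main results}\label{sec:main}
We write $x^+=\max(x,0)$, $x\wedge y=\min(x,y)$ and $0^0=1$. The letters $C$ and $\kappa$ stand for positive finite constants which may change from line to line.

There are $k$ servers, the discipline is first-come-first-served, and time is measured so that the Poisson arrival process has rate one. Every customer carries an independent copy of a filtered probability space $(\Omega,\mathcal F,(\mathcal F_s),P)$ satisfying the usual conditions. On it are given a marginal utility $V(\cdot)$, which is adapted, nonnegative, nonincreasing and right continuous, and a stopping time $T\in[0,\infty]$. A {\em rule} is a finite stopping time $S\le T$, where we allow randomization by an independent variable which is observed at time zero. Denote
\[
u(S)=E\int_0^SV(s)ds\ ,\qquad a=ES\ ,\qquad R(t)=E(S-t)^+\ ,
\]
and call $a$ the {\em load}. Let $w(S)$ be the stationary mean waiting time, excluding service, when all customers follow $S$, with $w(S)=\infty$ if $a\ge k$. Given a waiting cost rate $\gamma>0$, the planner's problem is
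\begin{equation}\label{eq:planner}
\begin{aligned}
\max\ &\phi(S)=u(S)-\gamma w(S)\\
\text{s.t.}\ &S\text{ is a rule and }w(S)<\infty\ .
\end{aligned}
\end{equation}

Think of each customer as joining a least loaded server, and let $W^1(t)\le\dots\le W^k(t)$ be the ordered workloads in the stationary queue. Thus $W=W^1$ is the virtual waiting time. We use the following standard facts (\cite{KW} and Chapter XII of \cite{As}). Ordered workloads are nondecreasing in the initial workloads and in the service times, and starting times are also nondecreasing in the arrival times. If $a<k$, the stationary queue is empty at arbitrarily remote times in both directions. The mean wait of the $n$th customer of an initially empty queue increases to $w(S)$. In particular, $w$ is lower semicontinuous under convergence in distribution.

Add to the stationary queue a customer $0$ who arrives at time $0$ with service time $x$, and let $W^i(0)$ refer to the workloads that this customer finds. Let $W_n(x)$ be the waiting time of the $n$th later arrival. The {\em externality} is
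\[
\psi(x)=\psi_S(x)=E\sum_{n\ge1}\left[W_n(x)-W_n(0)\right]\ .
\]
For $k=1$ it equals $\frac{x^2}{2(1-a)}+\frac{xES^2}{2(1-a)^2}$, see \cite{HR}. We call a feasible rule $S$ {\em Pigouvian} if $\psi=\psi_S$ is finite, $E\psi(S)<\infty$, and
\begin{equation}\label{eq:best}
u(\tau)-\gamma E\psi(\tau)\le u(S)-\gamma E\psi(S)
\end{equation}
for every rule $\tau$ with $E\psi(\tau)<\infty$. That is, $S$ is a best response to the price $\gamma\psi_S$.

Mark the server of customer $0$ and break later ties against it. The {\em followers} are the customers whom the marked server serves after customer $0$ and before it next becomes idle. Let $N(x)$ be their number. The function $W_n(\cdot)$ is continuous and piecewise linear. By induction on $n$, its right derivative is one if customer $n$ is a follower and zero otherwise. Hence
\begin{equation}\label{eq:marginal}
\psi(x)=\int_0^xc(y)dy\ ,\qquad c(x)=EN(x)\ .
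\end{equation}
This representation is familiar from perturbation analysis \cite{FH}, and for $k=1$ it appears in \cite{JM}. Our results rest on the following bound on the number of followers.

\begin{lemma}\label{lem:aux}
Let $r$ be an integer with $a<r\le k$, and let $\pi_r>0$ be the stationary probability that an $M/G/r$ queue with the same input is empty. Suppose that at some moment the marked server and $r-1$ other servers are committed for at most $z$ more time units, and that $n$ customers with unrevealed service times have yet to be assigned. Send these $n$ customers and all later arrivals to an auxiliary queue with $r$ servers, all blocked for the first $z$ time units. Let $\bar N$ be the number that it serves before it first becomes empty. Then every follower among these customers is one of the first $\bar N$, and
\begin{equation}\label{eq:aux}
E\bar N\le (n+z)/\pi_r\ .
\end{equation}
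\end{lemma}

The bound ignores the other $k-r$ servers. This matters because the largest workloads may have infinite means even when $w(S)<\infty$.

\medskip
\begin{proof}
In the real system the $r$ chosen servers behave as an $r$-server queue in which the customers who go elsewhere have service time zero. By monotonicity these servers are all idle when the auxiliary queue is empty, which proves the first claim.

For \eqref{eq:aux}, hand out the service times in the order in which services start. Consider a second $r$-server queue, in which the $n$ initial customers and those who arrive during the first $z$ time units are held back. From time $z$ on, one of them is admitted whenever the system is empty. This only postpones the ordered arrival times. When the busy period of the last held customer ends, both queues have received the same number of customers, so the auxiliary queue is empty too. The mean number of held customers is $n+z$. Their busy periods are iid and each serves $1/\pi_r$ customers on average.
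\end{proof}

\begin{lemma}\label{lem:moments}
Let $a<k$ and $1\le r\le k$. For $t>0$ and $\beta\in(0,1)$,
\begin{align}
P(W^r>t)&\ge e^{-k}R(t)^{k-r+1}/k!\ ,\label{eq:tail1}\\
P(W>\beta t)&\ge P(W^r>2t)\,P\big(X_t>(r-1)[(1+\beta)t+M_t]\big)\ ,\label{eq:tail2}
\end{align}
where $X_t$ and $M_t$ are the sum and the maximum of the service times of the arrivals in $(0,t]$, or of any fixed class of these arrivals. Moreover,
\begin{itemize}
\item[(i)] if $a>r-1$ and $w(S)<\infty$, then $\int_0^\infty R(t)^{k-r+1}dt<\infty$;
\item[(ii)] if $a<r$ and this integral is finite, then $EW^r<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
The number of customers who arrived before time $0$ and whose arrival time plus service time exceeds $t$ is Poisson with mean $R(t)<k$. Suppose that there are $k-r+1$ of them. Either they use distinct servers, or one of them starts after time $t$, in which case all workloads exceed $t$. This gives \eqref{eq:tail1}.

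If $W^r(0)>2t$ and $W(t)\le\beta t$, then all arrivals in $(0,t]$ start by time $(1+\beta)t$ on at most $r-1$ servers. Thus $X_t\le(r-1)[(1+\beta)t+M_t]$. Independence of the past and the future input gives \eqref{eq:tail2}. If $a>r-1$ and $\beta$ is small, the last factor in \eqref{eq:tail2} tends to one, since $X_t/t\to a$ and $M_t/t\to0$. Hence $EW<\infty$ implies $EW^r<\infty$, and (i) follows from \eqref{eq:tail1}.

For (ii), add a constant to all service times, if necessary, so that $r-1<a<r$. Foss and Korshunov \cite{FK} proved that in this range $EW<\infty$ if and only if the minimum of $k-r+1$ independent variables with tail $R(\cdot)/a$ has a finite mean. This is our assumption, and we have just seen that $EW^r<\infty$ follows.
\end{proof}

The next result describes the marginal price. We call $j=k-\lceil a\rceil$ the number of {\em spare servers}.

\begin{proposition}\label{prop:growth}
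Let $a>0$ and $w(S)<\infty$. There are constants, depending on $k$ and the law of $S$, such that for all $x\ge0$
\begin{equation}\label{eq:lower}
c(x)\ge\kappa\int_0^x[R(t)-R(x)]^jdt-C\ .
\end{equation}
In particular, $c(x)\to\infty$ as $x\to\infty$ if $\int_0^\infty R(t)^jdt=\infty$. If this integral is finite and $a$ is not an integer, then $c$ is bounded.
\end{proposition}

\begin{proof}
Let $\sigma=W(0)+x$ be the departure time of customer $0$. Let $Q$ be the number of arrivals in $(0,\sigma]$ who have not started before $\sigma$. Their service times are independent of the history up to $\sigma$.

We first show that $c(x)\ge EQ/(4k)-C$. From time $\sigma$ on, let each server draw service times from its own iid sequence. Given $Q=n$, put $l=\lfloor n/(2k)\rfloor$. By the law of large numbers, with probability tending to one as $n\to\infty$, no other server starts more than $2l$ services in the time that the marked server needs for $l$ services. This is uniform in the residual service times, which only delay the other servers. On this event the queue is not exhausted and $N(x)\ge l$. Thus $E[N(x)|Q=n]\ge n/(4k)$ for all $n$ beyond a threshold which is free of $x$.

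Next, condition on the past at time $0$ and fix $t<x$. The number of arrivals in $(\sigma-x,\sigma-t]$ whose arrival time plus service time exceeds $\sigma$ is Poisson with mean $R(t)-R(x)$. It is at least $j$ with probability at least $\kappa[R(t)-R(x)]^j$. On this event only $k-1-j=\lceil a\rceil-1$ servers are available before $\sigma$ to the arrivals in $(\sigma-t,\sigma]$. Choose $\beta$ with $(\lceil a\rceil-1)/a<\beta<1$. Independently, with probability tending to one as $t\to\infty$, there are at least $(1+\beta)t/2$ such arrivals, and the first $\lfloor\beta t\rfloor$ of them bring more work than $(\lceil a\rceil-1)(t+M)$, where $M$ is their largest service time. Then they cannot all start before $\sigma$, so $Q\ge(1-\beta)t/2$. Therefore
\[
P\big(Q\ge(1-\beta)t/2\big)\ge\kappa[R(t)-R(x)]^j\ ,\qquad t_0\le t<x\ ,
\]
with $t_0$ free of $x$. Integration gives \eqref{eq:lower}, and monotone convergence gives the second claim.

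For the last claim, we have $j\ge1$, so $r=\lceil a\rceil$ satisfies $a<r\le k-1$. Let $\tilde W^i$ and $\tilde Q$ be the ordered workloads and the number waiting in the stationary queue with $k-1$ servers and the same input, without customer $0$. Lemma \ref{lem:moments}(ii), with $k-1$ servers, gives $E\tilde W^r<\infty$. The inequalities $W^{i+1}\le\tilde W^i$, $1\le i<k$, are preserved at arrivals and between them, so they hold at time $0$. Until $\sigma$ the unmarked servers form a queue with $k-1$ servers, which is therefore dominated by the stationary one. Lemma \ref{lem:aux} at time $\sigma$ yields
\[
\pi_rc(x)\le E\tilde Q(\sigma)+E\tilde W^r(\sigma)\ .
\]
Between times $x$ and $\sigma=x+W(0)$, $\tilde Q$ grows by at most the number of arrivals and $\tilde W^r$ by at most their work. These arrivals are independent of $W(0)$. By stationarity and Little's law the right side is at most $E\tilde W^1+E\tilde W^r+(1+a)w(S)$.
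\end{proof}

By Lemma \ref{lem:moments}, this says that at a non-integer load the marginal price is bounded exactly when the mean wait would remain finite with one server fewer. We now relate the externality to variations of $w$. The argument is of the rare perturbation type, see \cite{BV}.

\begin{lemma}\label{lem:variation}
Let $w(S)<\infty$, and let $S_\epsilon$ equal $\tau$ with probability $\epsilon$ and $S$ otherwise. Assume either that $\tau\le S$, or that $\tau$ is bounded and
\begin{equation}\label{eq:cond}
\int_0^\infty R(t)^{k-\lfloor a\rfloor}dt<\infty\ .
\end{equation}
In the second case $\psi$ is finite, and in both cases
\begin{equation}\label{eq:variation}
\limsup_{\epsilon\downarrow0}\frac{w(S_\epsilon)-w(S)}{\epsilon}\le E\int_S^\tau c(x)dx\in[-\infty,\infty)\ .
\end{equation}
\end{lemma}

\begin{proof}
Give every customer a copy of $(S,\tau)$ and an independent uniform variable $U$, and let $S_\epsilon=\tau$ when $U\le\epsilon$. Put $r=\lfloor a\rfloor+1$ and choose $\epsilon_0>0$ so that $\bar S=\max(S,\tau1_{\{U\le\epsilon_0\}})$ has mean less than $r$. The stationary queue with service times $\bar S$ dominates all the queues below, and we denote its workloads by $\bar W^i$.

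For $\epsilon\le\epsilon_0$, let $W_n^{\epsilon,m}(x)$ be the wait of customer $n$ when customer $-m$ finds the system empty, customer $0$ has service time $x$ and all others follow $S_\epsilon$. The mean wait of the $(l+1)$st customer of an initially empty queue is a polynomial in $\epsilon$. By the product rule its derivative is
\begin{equation}\label{eq:product}
\sum_{n=1}^lE\left[W_n^{\epsilon,l-n}(\tau)-W_n^{\epsilon,l-n}(S)\right]\ .
\end{equation}
For fixed $n$, only the finitely many customers from the last time before $0$ at which the dominating queue was empty, up to customer $n$, are relevant. Hence, almost surely, $W_n^{\epsilon,m}(\cdot)$ is eventually constant in $m$, and its limit equals $W_n(\cdot)$ for all small $\epsilon$.

We integrate \eqref{eq:product} over $[0,\epsilon]$, let $l\to\infty$, divide by $\epsilon$ and let $\epsilon\downarrow0$. If $\tau\le S$, all terms are nonpositive, and Fatou's lemma at both limits gives \eqref{eq:variation}.

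Suppose that $\tau\le b$ and \eqref{eq:cond} holds. Apply Lemma \ref{lem:aux} just after time $0$, with $n=0$, $z=\bar W^r(0)+b$ and service times $\bar S$ in the auxiliary queue. The tails of $\bar S$ and $S$ agree beyond $b$, so $E\bar N<\infty$ by Lemma \ref{lem:moments}(ii). For all $m$, $\epsilon\le\epsilon_0$ and $x\le b$,
\[
0\le W_n^{\epsilon,m}(x)-W_n^{\epsilon,m}(0)\le b1_{\{n\le\bar N\}}\ .
\]
In particular $\psi(b)<\infty$, where $b$ may be taken arbitrarily large. Now subtract $W_n^{\epsilon,l-n}(0)$ from both terms in \eqref{eq:product}. Use dominated convergence for the term with $\tau$ and Fatou's lemma for the term with $S$.
\end{proof}

\begin{theorem}\label{th:main}
Assume that $EV(0)^q<\infty$ for some $q>k+1$, or that $E\int_0^TV(s)ds<\infty$. Then \eqref{eq:planner} has a solution. A solution $S$ is Pigouvian in each of the following cases:
\begin{itemize}
\item[(i)] it satisfies \eqref{eq:cond}, for instance $ES^2<\infty$;
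\item[(ii)] its load is not an integer;
\item[(iii)] $V(0)$ is bounded.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:tail1} with $r=1$,
\begin{equation}\label{eq:wlower}
w(S)\ge\kappa\int_0^\infty R(s)^kds\ge\kappa tR(t)^k\ .
\end{equation}
Since also $R\le k$, every feasible rule satisfies, for $1<p<1+1/k$,
\begin{equation}\label{eq:apriori}
ES^p=p(p-1)\int_0^\infty t^{p-2}R(t)dt\le C\big(1+w(S)^{1/k}\big)\ ,
\end{equation}
with $C$ depending only on $k$ and $p$. Under the first assumption, H\"older's inequality with $p=q/(q-1)$ gives
\begin{equation}\label{eq:ubound}
u(S)\le E[V(0)S]\le C(1+w(S))^{1/(kp)}\ .
\end{equation}
Under the second, $u$ is bounded. In both cases $w$ is bounded along a maximizing sequence $S_n$. By \eqref{eq:apriori} the $S_n$ are uniformly integrable. Moreover, $u(S_n)-u(S_n\wedge t)\to0$ as $t\to\infty$, uniformly in $n$. Under the first assumption this follows from H\"older's inequality and \eqref{eq:apriori} with a slightly larger $p$, and under the second it is immediate.

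We now use the compactness of randomized stopping times \cite{BC}. The processes $\theta_n(s)=P(S_n>s|\mathcal F)$ are adapted, nonincreasing, right continuous, $[0,1]$-valued and vanish for $s\ge T$. Such processes form a bounded closed convex subset of $L^2(P\otimes e^{-s}ds)$. So a subsequence converges weakly to one of them, $\theta$. Put $S=\inf\{s|\theta(s)\le U\}$, with $U$ uniform and independent. Along the subsequence $S_n\to S$ in distribution and $u(S_n\wedge t)\to u(S\wedge t)$ for each $t$. Therefore $S$ is a rule, $ES_n\to ES$ and $u(S_n)\to u(S)$. Lower semicontinuity of $w$ shows that $S$ is optimal.

Let $S$ be any solution. As $u(S_\epsilon)=u(S)+\epsilon[u(\tau)-u(S)]$, optimality and Lemma \ref{lem:variation} give
\begin{equation}\label{eq:foc}
u(\tau)-u(S)\le\gamma E\int_S^\tau c(x)dx
\end{equation}
for every rule $\tau$ to which that lemma applies. The choice $\tau=0$ shows that $E\psi(S)<\infty$. The choice $\tau=S\wedge t$ gives
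\begin{equation}\label{eq:truncate}
\gamma\int_t^\infty c(x)P(S>x)dx\le E\left[V(0)(S-t)^+\right]\ .
\end{equation}

In case (i), \eqref{eq:foc} is \eqref{eq:best} for bounded rules, and monotone convergence extends it to the others. In case (ii), \eqref{eq:cond} holds by Lemma \ref{lem:moments}(i) with $r=\lceil a\rceil$. In case (iii), suppose that \eqref{eq:cond} fails. Then $a$ is a positive integer, $R(t)>0$ for all $t$, and $c(x)\to\infty$ by Proposition \ref{prop:growth}. But \eqref{eq:truncate} gives $\gamma R(t)\inf_{x\ge t}c(x)\le CR(t)$ for all $t$, a contradiction.
\end{proof}

\begin{remark}{\rm
Theorem \ref{th:main} says that the optimal rule is a best response to its externality price. It does not say that it is the only one. When $\psi$ is convex, a threshold rule of the kind found in \cite{JK} is a best response. We do not settle whether $\psi$ is always convex for $k\ge2$. That question is closely related to the monotonicity of the $M/G/k$ mean wait in the convex order of service times, a property which can fail for general arrivals (see \cite{Whitt}).}
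\end{remark}

\section{Linear utilities and heavy-tailed service times}\label{sec:power}
Suppose that $T=\infty$ and $V(s)=Y$ for all $s$, where $Y$ is, say, exponentially distributed. With one server the marginal price is linear, so the optimal service time is a multiple of $(Y-y_0)^+$ for some $y_0$ and has an exponential tail. With a spare server, light-tailed service times would make the marginal price bounded, and customers with large valuations would never leave. The next theorem shows that the optimal tail is just heavy enough to prevent this.

\begin{theorem}\label{th:power}
Assume that $V(0)$ has finite moments of all orders. Assume also that for every $y$ there is an event in $\mathcal F_0$, of positive probability, on which $T=\infty$ and $V(s)\ge y$ for all $s$. Let $S$ be a solution of \eqref{eq:planner} with a non-integer load and $j$ spare servers. If $j=0$, all moments of $S$ are finite. If $j\ge1$, then for $p>0$
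\[
ES^p<\infty\quad\text{if and only if}\quad p<1+\frac1j\ .
\]
\end{theorem}

\begin{proof}
For $x\ge t$, \eqref{eq:lower} gives $c(x)\ge\kappa t[R(t)-R(x)]^j-C$. Insert this in \eqref{eq:truncate} and use $P(S>x)dx=-dR(x)$ to obtain
\[
\frac{\kappa t}{j+1}R(t)^{j+1}\le CR(t)+\gamma^{-1}E\left[V(0)(S-t)^+\right]\ .
\]
For $\theta\in(0,1)$, H\"older's inequality bounds the last expectation by
\[
R(t)^{1-\theta}\left(E[V(0)^{1/\theta}S]\right)^\theta\ ,
\]
and the second factor is finite by \eqref{eq:apriori}. Hence $R(t)\le Ct^{-1/(j+\theta)}$, with $C$ depending on $\theta$. Since $\theta$ is arbitrary, the identity in \eqref{eq:apriori} shows that $ES^p<\infty$ for $p<1+1/j$, and for all $p$ if $j=0$.

Now let $j\ge1$ and suppose that $ES^{1+1/j}<\infty$. Then $R(t)\le Ct^{-1/j}$, and so
\[
\int_0^\infty R(t)^jdt\le C\int_0^\infty t^{1/j-1}R(t)dt<\infty\ .
\]
By Proposition \ref{prop:growth}, $c$ is bounded. Take $y>\gamma\sup_xc(x)$, and let $A$ be the corresponding event in the assumption. The rule $\tau=S+1_A$ violates \eqref{eq:best}, which contradicts Theorem \ref{th:main}(ii).
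\end{proof}

For $k\ge2$ and large $\gamma$ the optimal load lies in $(0,1)$. Indeed, $\gamma w(S)\le u(S)$ and \eqref{eq:ubound} imply that $w(S)\to0$ as $\gamma\to\infty$, and then $a\to0$ by \eqref{eq:wlower} and $R(t)\ge a-t$. The rule $S=0$ has $\psi=0$, so it is not Pigouvian and, by Theorem \ref{th:main}(i), not optimal. The critical moment is therefore $k/(k-1)$. For example, with two servers, exponential valuations and sufficiently impatient customers, the socially optimal service time has infinite variance.

\begin{remark}{\rm
Every $j\in\{1,\dots,k-1\}$ occurs. Let a fraction $\epsilon\le1/2$ of the customers have $V=Y$ and $T=\infty$, and let the rest have a constant $V=v$ and $T=(k-j-1/2)/(1-\epsilon)$. Serving only the second group, in full, yields at least $v(k-j-1/2)-C$. By \eqref{eq:ubound} applied to the first group, a rule which gives the second group load $b$ yields at most $vb+C$. Here $C$ is free of $v$ and $\epsilon$, so for a large fixed $v$ every solution has $b>k-j-1$. For this $v$ the optimal $w$ is bounded in $\epsilon$. By \eqref{eq:apriori} and H\"older's inequality the load of the first group is less than $1/2$ for small $\epsilon$, and then $k-j-1<a<k-j$.}
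\end{remark}

\section{Example: An optimum which is not Pigouvian}\label{sec:integer}
In this section and the next, $\gamma=1$, every customer learns his or her type on arrival, and $V$ and $T$ are constants determined by the type.

\begin{theorem}\label{th:integer}
For every $k\ge5$ there is a model with $EV(0)^2<\infty$ and $E\int_0^TV(s)ds<\infty$ in which every solution of \eqref{eq:planner} has load exactly one and a finite externality, but is not Pigouvian.
\end{theorem}

The construction uses a sequence of increasingly rare and long jobs. When $k-1$ of them are in service, one server is left for everybody else. This does little harm as long as the load is at most one, but makes the mean wait infinite at any higher load. The next lemma makes the first half of this statement precise.

\begin{lemma}\label{lem:rare}
Fix $k\ge5$, $B\ge2$ and $\eta>0$. For all sufficiently small $\delta$ the following holds with $L=\delta^{1/2-k}$. Let each customer be long with probability $\delta/L$ and short otherwise, with service times at most $L$ and $B$ respectively. Assume that the total load is at most $1$ and that the load of the short customers is at most $1-\delta/2$. Let $S^\circ$ be obtained from $S$ by giving the long customers service time zero. Then
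\[
w(S)\le w(S^\circ)+\eta\qquad\text{and}\qquad\psi_S(2)\le\psi_{S^\circ}(2)+\eta\ .
\]
\end{lemma}

\begin{proof}
All estimates below are uniform over the rules in question and over $x\in[0,2]$, and customer $0$ is counted as short. Run the two queues with the same input and put $D=W(0)+N(x)$ in the queue with rule $S$. By \eqref{eq:marginal}, it suffices to show that the expectation of $D$ on the event that $(W(0),N(x))$ differs in the two queues tends to zero with $\delta$.

Let $H=L\delta^{-1/(4k)}$ and let $\nu$ be the number of long arrivals in $[-H,H]$. It is Poisson with mean $2\delta^{1-1/(4k)}$. Call an event {\em negligible} if it is determined by the input up to time $H$ and its probability is $O(\delta^m)$ for every $m$.

\smallskip
{\em Step 1: a crude bound.} The total work $\Sigma(t)$ is at most $(k-1)L$ when a server is idle, and drains at rate $k$ otherwise. Since $Ee^{S/L}-1\le2/L$, the exponential maximal inequality gives
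\begin{equation}\label{eq:crude}
P(\Sigma(t)>(k+y)L)\le e^{-y}\ ,\qquad y\ge0\ .
\end{equation}
In the two-server queue with this input, both servers are busy with probability at most $1/2$, and a long customer is in service with probability at most $\delta$. Otherwise, $B$ time units without arrivals empty the system. Thus
\begin{equation}\label{eq:pi2}
\pi_2\ge(1/2-\delta)e^{-B}\ .
\end{equation}
By Lemma \ref{lem:aux} at time $H$, the conditional mean of $D$ given the input up to $H$ is at most $D^*=\Sigma(0)+A_H+C\Sigma(H)$, where $A_H$ counts the arrivals in $(0,H]$. We have $E(D^*)^2\le CH^2$, and $\{D^*>CH\}$ is negligible for a suitable $C$. By the Cauchy--Schwarz inequality negligible events contribute $o(1)$ to $ED$. The event $\{\nu\ge k\}$ contributes at most
\[
CHP(\nu\ge k)+o(1)\le C\delta^{1/4-1/(4k)}+o(1)\ .
\]

\smallskip
{\em Step 2: typical input.} Let $s_1$ be the first time from $-H/2$ on at which some server is idle, and let $s_{i+1}$ be the first such time from $s_i+B$ on. Call $[s_i,s_i+B]$ {\em quiet} if nobody arrives during it. Put $\ell_1=\delta^{-1/4}$ and $\ell_2=\delta^{-3}$. Outside a negligible event:
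\begin{itemize}
\item[(a)] everybody who arrived before $-H$ has left by $-H/2$, and $s_1\le-H/4$;
\item[(b)] within $[-H,H]$, the short work arriving in any interval of length $\ell_1$ is less than $2\ell_1-kB$, in any interval of length $\ell_2$ it is less than $\ell_2-kB$, and any interval of length $z\ge\ell_1$ has at most $2z$ arrivals;
\item[(c)] among any $\lceil\delta^{-1/8}\rceil$ consecutive intervals $[s_i,s_i+B]$ which end by time $H$, at least one is quiet.
\end{itemize}
The first part of (a) follows from \eqref{eq:crude}. If $s_1>-H/4$, the servers perform $kH/4>H$ units of work during $[-H/2,-H/4]$. However, outside a negligible event at most $H/4$ units are present at the beginning of this interval and at most $3H/4$ arrive in it. Statement (b) follows from Bernstein's inequality and a union bound over polynomially many intervals. For $\ell_2$ the margin is of order $\delta^{-2}$ and the variance is $O(\delta^{-3})$. Statement (c) holds since each interval is quiet with conditional probability $e^{-B}$, apart from at most two which contain the arrival of customer $0$.

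\smallskip
{\em Step 3: the case $\nu\le k-1$.} Assume (a)--(c). Put $\ell=\ell_1$ if $\nu\le k-2$ and $\ell=\ell_2$ if $\nu=k-1$. A period in $[s_1,H]$ during which all servers are busy begins with at most $kB$ units of short work, and during it short work drains at rate at least $k-\nu$. By (b) it lasts less than $\ell$. By (c), every subinterval of $[-H/4,H]$ of length $h=3\ell\delta^{-1/8}$ contains a quiet interval. Note that $h\le L$ for small $\delta$.

At the end of a quiet interval nobody waits and no short customer is present. So the marked server, until it becomes idle, works through at most $k$ stretches of short services, each of length at most $h$, separated by long services. It is done by time $\ell+kh+kL<H$. Every follower has waited less than $\ell$, so (b) gives $D\le Ch$.

If $\nu=0$, a quiet interval in $[-H/4,0]$ empties both queues. They then coincide until time $H$ and have the same $(W(0),N(x))$. The cases $1\le\nu\le k-2$ and $\nu=k-1$ contribute, respectively, at most
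\[
C\delta^{1-1/(4k)-3/8}\qquad\text{and}\qquad C\delta^{(k-1)(1-1/(4k))-25/8}\ .
\]
Both exponents are positive for $k\ge5$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:integer}:}
By Lemma \ref{lem:aux} and the arguments for \eqref{eq:crude} and \eqref{eq:pi2}, there is a constant $C_0$ such that $\psi_S(2)\le C_0$ whenever $S\le2$ and $ES\le1$. Put $v=2(C_0+1)$. We shall choose numbers $\delta_i\le2^{-i-2}$, $i\ge1$, and set $L_i=\delta_i^{1/2-k}$, $L_0=2$ and $\delta_0=0$. Type $i\ge1$ has probability $\delta_i/L_i$ and
\[
T=L_i\ ,\qquad V=10v2^{-i}/\delta_i\ .
\]
The remaining customers, a fraction of at least $3/4$, are of type $0$, with $T=2$ and $V=v$. Serving type $i\ge1$ in full creates load $\delta_i$ and utility $10v2^{-i}$. We have $EV(0)^2\le v^2+100v^2\sum_i\delta_i^{k-3/2}<\infty$ and $E\int_0^TV(s)ds\le12v$. Hence solutions exist, and they satisfy $w(S)\le12v$.

Say that type $i\ge1$ is {\em half served} if its load is at least $\delta_i/2$. Choose the $\delta_i$ successively, so small that $L_i\ge L_{i-1}$, that Lemma \ref{lem:rare} holds with $B=L_{i-1}$ and $\eta=2^{-i}$, and that
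\begin{itemize}
\item[$(*)$] if type $i$ is half served and the types below $i$ have total load at least $1+2^{-i}$, then $w(S)>12v$.
\end{itemize}
To see that $(*)$ can be achieved, we may assume $a<k$. Half service implies $R(L_i/4)\ge\delta_i/4$. Apply \eqref{eq:tail2} to the types below $i$, with $r=2$, $t=L_i/8$ and $\beta=2^{-i-1}$. Their service times are at most $L_{i-1}$, so by Chebyshev's inequality the last factor is at least $1/2$ for small $\delta_i$. With \eqref{eq:tail1} this gives
\[
w(S)\ge\beta tP(W>\beta t)\ge\kappa2^{-i}L_i\delta_i^{k-1}=\kappa2^{-i}\delta_i^{-1/2}\ ,
\]
which exceeds $12v$ for small $\delta_i$.

Let $S$ be a solution. We claim that all types $i\ge1$ are half served. Otherwise let $i$ be the first which is not. The types below $i$ have load at most $1+2^{1-i}+\delta_{i-1}$, by $(*)$ if $i\ge2$ and trivially if $i=1$. Define $S'$ by serving all types from $i$ on in full, and shortening the services of type $0$ just enough to make the total load at most one. This removes at most $2^{1-i}+\sum_{l\ge i-1}\delta_l\le3\cdot2^{-i}$ units of load of type $0$, so that
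\[
u(S')-u(S)\ge(5v-3v)2^{-i}\ .
\]
For any rule, let a subscript $l$ mean that the types above $l$ get service time zero. Monotonicity gives $w(S'_{i-1})\le w(S)$, and Lemma \ref{lem:rare} gives $w(S'_l)\le w(S'_{l-1})+2^{-l}$ for $l\ge i$. By lower semicontinuity, $w(S')\le w(S)+2\cdot2^{-i}$. As $v\ge2$, we get $\phi(S')>\phi(S)$, which proves the claim.

It now follows from $(*)$ that $a\le1$. So Lemma \ref{lem:rare} applies to each $S_l$, $l\ge1$, and $\psi_{S_l}(2)\le C_0+1$. For each $n$, the function $W_n(\cdot)$ is the same under $S_l$ and $S$ for all large $l$, almost surely. By Fatou's lemma,
\[
\psi_S(2)\le C_0+1=v/2\ .
\]
Under $S$ a customer of type $0$ stays at most $4/3$ time units on average, and gains at most $4v/3$. By staying two time units such a customer would gain at least $3v/2$ after paying the price. Thus $S$ is not Pigouvian. By Theorem \ref{th:main}(ii) its load is an integer, and so $a=1$. Finally, $S$ is unbounded and $E\psi(S)<\infty$ by \eqref{eq:foc}, so the nondecreasing function $\psi$ is finite.\hfill\rule{1ex}{1ex}

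\section{Example: A Pigouvian rule which is far from optimal}\label{sec:bad}
For $k=1$ the welfare $\phi$ is a concave function of the random variable $S$. For $k\ge2$ it can have poor local maxima, and the converse of Theorem \ref{th:main} fails by an arbitrarily large factor.

\begin{theorem}\label{th:bad}
For every $k\ge2$ and $M<\infty$ there is a model with bounded $V$ and $T$ which has a Pigouvian rule $S$ and a rule $S'$ such that $\phi(S')>M\phi(S)$ and $\phi(S)>0$.
\end{theorem}

\begin{proof}
With probability $p\le1/2$ a customer is of type $1$, with $V=p^{-1/2}$ and $T=L=p^{-2/3}$. Otherwise the customer is of type $0$, with $V=v$ and $T=2k$.

The mean total work is $aw(S)+ES^2/2$. It is at least $ES^2/(2(k-a))$, the mean work with a single server of speed $k$ (this bound is from \cite{Br}). Hence $w(S)\ge ES^2/(2k)$ whenever $a\ge k-1/2$. For such rules the Cauchy--Schwarz inequality gives
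\begin{equation}\label{eq:busy}
\phi(S)\le va+(ES^2)^{1/2}-\frac{ES^2}{2k}\le va+\frac k2\ .
\end{equation}
The rule which serves only type $0$, for $(k-1/4)/(1-p)$ time units, yields at least $v(k-1/4)-C_1$, where $C_1$ depends only on $k$. Fix $v>4C_1+2k$.

By the proof of Theorem \ref{th:main}, $\phi$ has a maximizer $S$ among the rules with $a\ge k-1/2$. By \eqref{eq:busy} and the choice of $v$, it has $a>k-1/2$ and $0<\phi(S)\le vk+k/2$. For every rule $\tau$ the mixtures $S_\epsilon$ therefore satisfy the constraint when $\epsilon$ is small. Thus \eqref{eq:foc} holds for all $\tau$, and $S$ is Pigouvian.

Let $S'$ serve only type $1$, in full. Its load is $\delta=p^{1/3}$ and $u(S')=p^{-1/6}$. With two servers and constant service times, $W=\sup_{n\ge1}(nL-G_{2n})^+$, where $G_m$ is the time since the $m$th most recent arrival of type $1$. So for $k\ge2$ and small $p$,
\[
w(S')\le L\sum_{n\ge1}nP(G_{2n}<nL)\le L\sum_{n\ge1}n\frac{(n\delta)^{2n}}{(2n)!}\le CL\delta^2=C\ .
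\]
Hence $\phi(S')\to\infty$ as $p\downarrow0$, while $\phi(S)$ stays bounded.
\end{proof}

\begin{thebibliography}{99}

\bibitem{As} Asmussen, S. (2003). \textit{Applied Probability and Queues}, 2nd ed. Springer.

\bibitem{BC} Baxter, J. R. and R. V. Chacon. (1977). Compactness of stopping times. \textit{Z. Wahrsch. Verw. Gebiete}, \textbf{40}, 169-181.

\bibitem{BV} Br\'emaud, P. and F. J. V\'azquez-Abad. (1992). On the pathwise computation of derivatives with respect to the rate of a point process: the phantom RPA method. \textit{Queueing Systems}, \textbf{10}, 249-269.

\bibitem{Br} Brumelle, S. L. (1971). Some inequalities for parallel-server queues. \textit{Operations Research}, \textbf{19}, 402-413.

\bibitem{EKT} Elmachtoub, A. N., Kanoria, Y. and J. Y. Tan. (2026). Joint service depth and priority design in queueing systems. \textit{arXiv:2610.33334}.

\bibitem{FS} Feldman, P. and E. Segev. (2022). The important role of time limits when consumers choose their time in service. \textit{Management Science}, \textbf{68}, 6666-6686.

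\bibitem{FK} Foss, S. and D. Korshunov. (2012). On large delays in multi-server queues with heavy tails. \textit{Mathematics of Operations Research}, \textbf{37}, 201-218.

\bibitem{FH} Fu, M. C. and J.-Q. Hu. (1991). Consistency of infinitesimal perturbation analysis for the $GI/G/m$ queue. \textit{European Journal of Operational Research}, \textbf{54}, 121-139.

\bibitem{Ha} Ha, A. Y. (2001). Optimal pricing that coordinates queues with customer-chosen service requirements. \textit{Management Science}, \textbf{47}, 915-930.

\bibitem{HR} Haviv, M. and Y. Ritov. (1998). Externalities, tangible externalities, and queue disciplines. \textit{Management Science}, \textbf{44}, 850-858.

\bibitem{J1} Jacobovic, R. (2022). Regulation of a single-server queue with customers who dynamically choose their service durations. \textit{Queueing Systems}, \textbf{101}, 245-290.

\bibitem{J2} Jacobovic, R. (2022). Internalization of externalities in queues with discretionary services. \textit{Queueing Systems}, \textbf{100}, 453-455.

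\bibitem{JK} Jacobovic, R. and O. Kella. (2020). Minimizing a stochastic convex function subject to stochastic constraints and some applications. \textit{Stochastic Processes and their Applications}, \textbf{130}, 7004-7018.

\bibitem{JM} Jacobovic, R. and M. Mandjes. (2022). Externalities in queues as stochastic processes: The case of FCFS $M/G/1$. \textit{arXiv:2207.02599}.

\bibitem{KW} Kiefer, J. and J. Wolfowitz. (1955). On the theory of queues with many servers. \textit{Transactions of the American Mathematical Society}, \textbf{78}, 1-18.

\bibitem{MW} Mendelson, H. and S. Whang. (1990). Optimal incentive-compatible priority pricing for the $M/M/1$ queue. \textit{Operations Research}, \textbf{38}, 870-883.

\bibitem{Naor} Naor, P. (1969). The regulation of queue size by levying tolls. \textit{Econometrica}, \textbf{37}, 15-24.

\bibitem{SV} Scheller-Wolf, A. and R. Vesilo. (2006). Structural interpretation and derivation of necessary and sufficient conditions for delay moments in FIFO multiserver queues. \textit{Queueing Systems}, \textbf{54}, 221-232.

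\bibitem{Whitt} Whitt, W. (1980). The effect of variability in the $GI/G/s$ queue. \textit{Journal of Applied Probability}, \textbf{17}, 1062-1071.

\end{thebibliography}
\end{document}
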